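\documentclass[a4paper,graybox]{svmult}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb E}
\newcommand{\sX}{\mathcal X}
\newcommand{\sG}{\mathcal G}
\newcommand{\sQ}{\mathcal Q}

\begin{document}

\title*{A phase transition on the border of the Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\abstract{The maximum likelihood estimate in a discrete exponential family can fall on the border of the model. For the Ising model on $n$ sites this always happens with $n$ or fewer observations. We study what happens next when the data are independent Bernoulli variables, and we find a phase transition at an entropy of half a nat per site. Above this value, with probability tending to one, $n+1$ observations give finite estimates of all $n(n+1)/2$ parameters. Below it, even $n+cn/\log n$ observations are exactly the ground states of an Ising Hamiltonian, and the extended estimate is the empirical distribution. With $n+1$ observations of entropy $h$ per site, the fitted distribution has entropy $\max(h-1/2,0)\,n+o(n)$.}

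\keywords{Extended Exponential Family, Marginal Polytope, Ising Model, Maximum Likelihood, Phase Transition.}

\section{Background}

The \emph{Ising model} on $n$ sites is the exponential family
\begin{equation}\label{eq:model}
P_\theta(x)=\exp\Big(\sum_{i\le j}\theta_{ij}x_ix_j-\psi(\theta)\Big),\qquad x\in\sX=\{0,1\}^n .
\end{equation}
Its marginal polytope is the correlation polytope, an affine image of the cut polytope on $n+1$ points. This section recalls how the border of \eqref{eq:model} enters likelihood computations and states the result. The two phases are treated in Sections \ref{sec:def} and \ref{sec:full}.

\subsection{Exposed sets and likelihood}

\begin{definition}
A function on $\sX$ is \emph{quadratic} if it is a polynomial of degree at most two. A nonempty set is \emph{exposed} if it is the zero set of a nonnegative quadratic function.
\end{definition}

The closure of \eqref{eq:model} consists of the laws $P_\theta$ conditioned on exposed sets, see \cite{BN,MP}. Given a sample $X_1,\dots,X_N$, the likelihood has a unique maximizer $\hat P$ in the closure. It has the first and second moments of the sample, and its support is the smallest exposed set containing the sample \cite{BN,FR,BBS}. The maximal log-likelihood is $-N\Ent(\hat P)$, where $\Ent$ is entropy with natural logarithms. Thus
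\begin{equation}\label{eq:dual}
\Ent(\hat P)=\inf\Big\{\log\sum_{x\in\sX}e^{-g(x)} : g\text{ quadratic},\ \sum_i g(X_i)=0\Big\}.
\end{equation}
The maximum likelihood estimate (MLE) of $\theta$ \emph{exists} when $\hat P$ has full support. It never exists for $N\le n$, because the square of a nonzero affine function then vanishes on the sample.

\subsection{Random samples}

In the Gaussian model this linear obstruction is the only one, and $n+1$ observations suffice. The border of \eqref{eq:model} is much richer. Sample sizes that ensure existence in discrete families are studied in \cite{BBS}, and special samples for the Ising model in \cite{SS}. A phase transition for logistic regression is proved in \cite{CS}. The closest result is due to Hansen \cite{Ha}: the correlation matrix of $n+1$ standard Gaussian observations lies in the cut polytope with probability tending to one. His proof puts weights on the vertices and tests every hyperplane through the point, as we do in Section \ref{sec:full}. For binary data the answer turns out to depend on the sampling law.

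Fix $p\in(0,1)$, let all $Nn$ entries of the sample be independent Bernoulli$(p)$ variables, and put
\[
h=h(p)=-p\log p-(1-p)\log(1-p).
\]
We write \emph{whp} for ``with probability tending to one as $n\to\infty$''.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item If $h>1/2$ and $N\ge n+1$, then whp the MLE exists.
\item If $h<1/2$, there is $c>0$ such that, for $N\le n+cn/\log n$, whp the sample is an exposed set and $\hat P$ is the empirical distribution.
\item For every $p$ and $N=n+1$, $\Ent(\hat P)/n\to\max(h-1/2,0)$ in probability.
\end{enumerate}
\end{theorem}

The constant has a heuristic explanation. The mean-field entropy of the inverse Ising problem, cf.\ \cite{SM}, is $nh$ plus half the log-determinant of the sample correlation matrix. At $N=n+1$ that log-determinant is about $-n$.

Our proof borrows the second moment method for perceptrons \cite{APZ}, the covering argument of \cite{RV}, and graph expansions of the kind used in \cite{GJ}. We use standard subgaussian estimates freely, including the Hanson--Wright inequality, see \cite{Ve}. Constants $c,C>0$ may change from line to line and may depend on $p$ and on parameters fixed before $n$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. For matrices, $\|\cdot\|$ is the operator norm.

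\subsection{Two inequalities}

\begin{lemma}\label{le:ineq}
Let $0\le s\le1$ and $\bar s=\sqrt{1-s^2}$.
\begin{enumerate}
\item If $X$ is Bernoulli$(p)$ and $\EE\Var(X|Z)\le s^2\Var X$, then $\Ent(X|Z)\le h(p)s^{4/3}$.
\item If $\rho$ is real and $d=\sqrt{s^2+(\bar s-\rho)^2}$, then $2d+\rho^2\ge1+s^{4/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h(p)=\Phi(w)$ with $w=p(1-p)$, and put $u=|1-2p|$. Then $\Phi'(w)=2\operatorname{artanh}(u)/u$, so $\Phi$ is increasing and concave. Moreover
\[
3w\Phi'(w)-2\Phi(w)=\frac32-2\log2-\sum_{k\ge2}\frac{(k-1)u^{2k}}{k(4k^2-1)} .
\]
This decreases in $u$ and vanishes at $u=1$, so $\Phi(w)/w^{2/3}$ is increasing. Jensen's inequality gives $\Ent(X|Z)\le\Phi(s^2w)\le s^{4/3}\Phi(w)$.

For the second claim put $b=s^{1/3}$ and $\alpha=\sqrt{1-b^2}$. From $d\ge bs+\alpha(\bar s-\rho)$ we get $2d+\rho^2\ge1+2b^4-b^6-(\bar s-\alpha)^2$. Since $\bar s=\alpha\sqrt{1+b^2+b^4}$, we have $(\bar s-\alpha)^2\le\alpha^2b^4=b^4-b^6$.\qed
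\end{proof}

\section{Defective support}\label{sec:def}

For $x\in\sX$ let $y_j=(x_j-p)/\sqrt{p(1-p)}$. Let $Y$ be the $N\times n$ matrix whose rows $Y_i$ are the observations standardized in this way. Put
\[
R_\tau=(Y^TY/n+\tau I)^{-1},\qquad
g_\tau(x)=\tfrac12\,(y^TR_\tau y-n)+n^{-0.9}\Big(\sum_jy_j\Big)^2 .
\]
The function $g_\tau$ increases when $\tau$ decreases. We call $x$ \emph{balanced} if $|\sum_jy_j|\le n^{0.96}$. In that case $|y|^2=n+o(n)$.

\subsection{Distant points}

\begin{proposition}\label{pr:far}
Let $n\le N=n+o(n)$.
\begin{enumerate}
\item For each $\beta>0$ there is $\tau>0$ such that whp
\[
\log\sum_xe^{-g_\tau(x)}\le n\max(h-1/2,0)+\beta n .
\]
\item If $h<1/2$ and $\varepsilon>0$, there are $\beta,\tau>0$ such that whp $g_\tau(x)\ge\beta n$ for every $x$ at Hamming distance at least $\varepsilon n$ from the sample.
\end{enumerate}
\end{proposition}
\begin{proof}
Unbalanced points contribute at most $2^n\exp(n/2-n^{1.02})$ to the sum, so we discard them. Let $k_\tau(w)=\tau^{-1/2}e^{-w^2/2\tau}$ and $\lambda\sim\mathcal N(0,I_N/n)$. Gaussian convolution gives
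\begin{equation}\label{eq:conv}
e^{-g_\tau(x)}\le e^{n/2}(\det R_\tau)^{-1/2}\;\EE_\lambda\prod_jk_\tau\big(y_j-(Y^T\lambda)_j\big).
\end{equation}
The logarithm has mean $-1$ under the Marchenko--Pastur law of ratio one. We can therefore fix $\tau\le\beta$ so that whp the factor before $\EE_\lambda$ is at most $e^{\beta n/2}$. For $M$ large, the region $|\lambda|>M$ then contributes at most $e^{-n}$ to the sum over $x$.

For $|\lambda|\le M$ and a small constant $\eta$, put
\[
J=\{i:|\lambda_i|>\eta\},\quad \rho=|\lambda_J|,\quad r^2=\tau+|\lambda_{J^c}|^2,\quad z=\sum_{i\in J}\lambda_iY_i .
\]
Whp, for all $J$ of size at most $M^2/\eta^2$, the empirical law of the $n$ vectors $(Y_{ij})_{i\in J}$ is within $n^{-1/4}$ of the product law. Fix rows $Y_i$, $i\in J$, with this property, and average over the other rows.

Lindeberg's replacement bounds the mean of the $j$-th factor in \eqref{eq:conv} by $k_{r^2}(w)+C_\tau M^2\eta$, where $w=y_j-z_j$. Given $\beta'>0$, this is at most $k_{r^2}(w)e^{\beta'(1+w^4)}$ for all real $w$, once $\eta$ is small. Also $\sum_j(y_j-z_j)^4\le C(1+M^4)n$, with $C$ independent of $\eta$. Hence, for small $\eta$, the mean of the product is at most
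\begin{equation}\label{eq:lind}
r^{-n}\exp\big(-|y-z|^2/2r^2+\beta n\big).
\end{equation}

Let $s$ be the minimum of $1$ and $n^{-1/2}\dist(y,\operatorname{span}\{Y_i:i\in J\})$. With $d$ as in Lemma \ref{le:ineq}, we have $|y-z|^2\ge(d^2-o(1))n$, and
\[
d^2/2r^2\ge d-r^2/2\ge(1+s^{4/3}-\rho^2-r^2)/2 .
\]
Group the points $x$ by the empirical law of $(x_j,(Y_{ij})_{i\in J})$. There are polynomially many groups, and $s$ is constant on each. By Lemma \ref{le:ineq}, a group has at most $\exp(nhs^{4/3}+o(n))$ elements. So the sum of \eqref{eq:lind} over $x$ is at most
\[
r^{-n}e^{n(\rho^2+r^2-1)/2}\exp\Big(n\sup_s\,(h-\tfrac12)s^{4/3}+\beta n+o(n)\Big).
\]
Summing over $J$ and using polar coordinates in $\lambda_{J^c}$,
\[
\EE_\lambda\big[1_{|\lambda|\le M}\,r^{-n}e^{n(\rho^2+r^2-1)/2}\big]
=e^{n(\tau-1)/2}\Big(\frac n{2\pi}\Big)^{N/2}\int_{|\lambda|\le M}r^{-n}d\lambda\le e^{n\tau/2+o(n)} .
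\]
By Markov's inequality, whp
\begin{equation}\label{eq:sum}
\sum_xe^{-g_\tau(x)}\le\exp\Big(n\sup_s\,(h-\tfrac12)s^{4/3}+3\beta n\Big)+2e^{-n}.
\end{equation}
As $\beta$ is arbitrary, the first claim follows.

For the second claim we restrict the sum to distant points. It is enough to show that $s\ge s_0(p,\varepsilon)>0$ whenever $x$ is at distance at least $\varepsilon n$ from each $X_i$, $i\in J$, because the supremum in \eqref{eq:sum} is then negative. The argument is a version of the theorem of \cite{FKN}.

Let $v=\sum_{i\in J}c_iY_i$ be the projection of $y$, so that $\sum c_i^2=1-s^2+o(1)$. The coordinates of $y$ satisfy $y_j^2-\kappa y_j-1=0$, where $\kappa\ne0$ since $p\ne1/2$. Thus the average of $|v_j^2-\kappa v_j-1|$ is at most $Cs+o(1)$. Under the product law, the $L^1$ and $L^2$ norms of a quadratic polynomial are comparable, by hypercontractivity. The mixed terms of $v_j^2$ therefore give $\sum_{i\ne l}c_i^2c_l^2\le Cs^2+o(1)$, with $C$ depending only on $p$. It follows that $|y\pm Y_i|^2\le(Cs^2+o(1))n$ for some $i\in J$ and some sign. But $|y+Y_i|^2\ge cn$ because $\kappa\ne0$, and $|y-Y_i|^2\ge\varepsilon n$.\qed
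\end{proof}

The sample mean of $g_\tau$ is at most $o(n)$ whp, because $Y_i^TR_\tau Y_i\le n$. So \eqref{eq:dual} and Proposition \ref{pr:far} give the upper bound in Theorem \ref{th:main}(3).

\subsection{Near points}

\begin{lemma}\label{le:near}
Given $B>0$, there are $\varepsilon,c_0\in(0,1)$ with the following property. Let $\tau=(c_0/\log n)^2$ and $N=n+\lfloor n\sqrt\tau\rfloor$. Whp
\[
g_\tau(x)-g_\tau(X_i)\ge Bk
\]
for all $i$ and all $x$ at Hamming distance $k\le\varepsilon n$ from $X_i$. Moreover $|g_\tau(X_i)-g_\tau(X_l)|\le C\sqrt n$ for all $i,l$, with $C$ depending only on $p$.
\end{lemma}
\begin{proof}
Constants here depend only on $p$. For $1\le k\le\varepsilon n$ put $t=\max(\tau,(k/n)^{3/2})$, $R=R_t$ and $\ell=k\log(en/k)$. Then $\ell\ge\log n$, and both $\ell/(n\sqrt t)$ and $\ell\sqrt t/k$ are as small as we wish if $\varepsilon$ and $c_0$ are small. The estimates below hold whp for all $k$ simultaneously.

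For a set $J$ of columns, split $Y$ into $Y^J$ and the rest $Y'$, and put $T_J=t(Y'Y'^T/n+tI)^{-1}$. This matrix is independent of $Y^J$, and $0\preceq T_J\preceq I$. The Schur complement formula reads
\[
(R_{JJ})^{-1}=tI+(Y^J)^TT_JY^J/n .
\]
With $\vartheta=\tr T_\emptyset=N-n+t\tr R$, we have $\vartheta\le\tr T_J\le\vartheta+|J|$. If $\vartheta\ge n\sqrt t$, Hanson--Wright gives $R_{jj}\le3n/\vartheta$ for all $j$, whence $\vartheta\le n\sqrt t+3tn^2/\vartheta$. So $\vartheta\le4n\sqrt t$ in any case. Hanson--Wright, a net, and a union bound now give $\|T_J^{1/2}Y^J\|^2\le C(\vartheta+\ell)\le Cn\sqrt t$ for all $|J|\le k$. Consequently
\begin{equation}\label{eq:sparse}
R_{JJ}\succeq ct^{-1/2}I\quad(|J|\le k),\qquad cn/\sqrt t\le\tr R\le4n/\sqrt t .
\end{equation}

Let $S$ be $R$ computed without the row $Y_i$, and let $A_i=Y_i^TSY_i$. Since $0\le\tr S-\tr R\le1/t$ and $\tr S^2\le Cnt^{-3/2}$, we have $A_i=\tr R+O(t^{-3/4}\sqrt{n\log n})$. The Sherman--Morrison formula gives
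\[
R=S-\frac{SY_iY_i^TS}{n+A_i},\qquad RY_i=\frac{nSY_i}{n+A_i},\qquad Y_i^TRY_i=n-\frac{n^2}{n+A_i}.
\]
The last quantity is $n-O(n\sqrt t)$, and it varies with $i$ by $O(t^{1/4}\sqrt{n\log n})$. Taking $t=\tau$ proves the last claim of the lemma, since the row sums of $Y$ are $O(\sqrt{n\log n})$.

The difference $z=y-Y_i$ belongs to a fixed set of at most $e^{2\ell}$ vectors, and $S$ is independent of $Y_i$. Hoeffding's inequality gives $(z^TSY_i)^2\le C\ell\,z^TSz/t$ for all of them. As $\ell/(n\sqrt t)$ is small, the first Sherman--Morrison identity yields $z^TSz\le2z^TRz$. The second then yields $(z^TRY_i)^2\le C\ell\,z^TRz$. By \eqref{eq:sparse}, $z^TRz\ge ck/\sqrt t$, which is a large multiple of $\ell$. Hence
\[
y^TRy-Y_i^TRY_i\ge\tfrac12z^TRz\ge ck/\sqrt t .
\]
If $t>\tau$, use $R_\tau\succeq R$ and $Y_i^TR_\tau Y_i\le n$. Passing from $R$ to $R_\tau$ loses at most $Cn\sqrt t=C\sqrt{k/n}\;k/\sqrt t$, which is absorbed. The last term of $g_\tau$ loses at most $o(k)$. Since $t$ is as small as we wish, the lemma follows.\qed
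\end{proof}

\begin{proof}[of Theorem \ref{th:main}(2)]
Take $\varepsilon,\tau,N$ from Lemma \ref{le:near}, with $B$ large. It remains to make the values at the observations equal. Let $\bar g\le o(n)$ be the sample mean of $g_\tau$, and let $e_i=g_\tau(X_i)-\bar g=O(\sqrt n)$.

Put $\Gamma_{il}=(Y_i\cdot Y_l)^2/n^2$, and let $\Delta$ be the off-diagonal part of $(\Gamma_{il}-1/n)$. In $\EE\tr\Delta^4$ the terms with a repeated index sum to $O(1/n)$. The other terms sum to $o(1)$, because the four variables $Y_i\cdot Y_l/\sqrt n$ along a cycle converge, with all moments, to independent standard normals. Hence whp $\Gamma\succeq I/2$.

The solution of $\Gamma w=e$ satisfies $|w|\le Cn$. The $i$-th equation then gives $|w_i|\le C\sqrt n\log n$. So $M=\sum_lw_lY_lY_l^T/n^2$ has $\|M\|=o(1)$, and every coordinate of $MY_i$ is bounded by $C|w|\,|YY_i|/n^2\le C$. Define
\[
g(x)=g_\tau(x)-\bar g-y^TMy .
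\]
This function vanishes on the sample. At distance $1\le k\le\varepsilon n$ from an observation it is at least $(B-C)k>0$. At all other points it is at least $\beta n-o(n)$, by Proposition \ref{pr:far}. Thus the sample is exposed.

Since $\Gamma$ is invertible, the corresponding face of the marginal polytope is a simplex. Therefore every subsample is exposed, and its moments determine its empirical distribution.\qed
\end{proof}

\section{Full support}\label{sec:full}

Throughout this section $h>1/2$ and $N=n+1$. We construct a measure on $\sX$ under which every nonzero quadratic function of sample mean zero takes negative values.

\subsection{Weights on a sphere}

Let $p_j$ be the mean of the $j$-th column $v_j$ of the data. Whp $|p_j-p|\le n^{-2/5}$ for all $j$, and we condition on such values. Let $V\subset\mathbb R^N$ be the $n$-dimensional space orthogonal to $\mathbf 1$, and put
\[
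u_j=\frac{v_j-p_j\mathbf1}{\sqrt{Np_j(1-p_j)}}\in V,\qquad Ua=(u_j\cdot a)_j,\qquad \xi_j(x)=\frac{x-p_j}{\sqrt{p_j(1-p_j)}} .
\]
The $u_j$ are independent, randomly permuted unit vectors with $\EE u_ju_j^T=I/n$ on $V$. The vectors $\sqrt n\,u_j$ are uniformly subgaussian, so $\Pr(\|U\|>t)\le e^{-cnt^2}$ for $t\ge C$. We write $\xi(x)=(\xi_j(x_j))_j$ for $x\in\sX$.

We need two facts about $U$. Let $Y^0$ consist of the first $n$ rows of $Y$.

First, whp $\|U^{-1}\|\le n^B$ for a constant $B$. Indeed, a square matrix of i.i.d.\ nondegenerate bounded entries, plus a fixed matrix of polynomial norm, whp has an inverse of polynomial norm \cite[Theorem 2.1]{TV}. Apply this, before conditioning on the $p_j$, to $Y^0-\mathbf1Y_N^T$.

Second, let $\Omega$ be the event that $\|U\|\le\log n$ and that the distribution function of the singular values of $U$ is uniformly within $C/\log^2n$ of the quarter-circle law on $[0,2]$. Then
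\begin{equation}\label{eq:omega}
\Pr(\Omega^c)\le e^{-cn\log^2n}.
\end{equation}
Up to interlacing and a factor $1+O(n^{-2/5})$, these singular values are those of $Y^0/\sqrt n$. Their expected distribution function is within $O(n^{-c})$ of the limit \cite{Bai}. The average of a function $(s-s_0)_+$ over them deviates from its mean by $t\ge C/n$ with probability at most $Ce^{-cn^2t^2}$ \cite{GZ}. Differences of such functions give \eqref{eq:omega}, as our conditioning costs only a factor $\exp(Cn^{6/5})$.

Let $\omega$ be the uniform law on the sphere of radius $\sqrt n$ in $V$, and let $\phi_n$ be the density of $u\cdot a$ under $\omega$, for a unit vector $u$. Let $\phi$ be the standard normal density and $\varphi_\rho$ the bivariate one with correlation $\rho$.

Fix $0<\beta<(h-1/2)/3$, a large integer $A$, and a smooth probability density $\eta\le e^\beta/2$ supported on $[-1,1]$. Put $\sigma=n^{-A-B-2}$ and $\zeta=1\pm n^{-A}$; all that follows holds for both signs. With $P_j$ the Bernoulli$(p_j)$ law, define
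\[
W_j^x(t)=\frac{P_j(x)}{\sigma\phi_n(t)}\,\eta\Big(\frac{t-\zeta\xi_j(x)}\sigma\Big),\qquad W_j=W_j^0+W_j^1,\qquad M_j(a)=\EE W_j(u_j\cdot a).
\]

Let $\Lambda$ be the orthogonal projection of $2\pi\mathbb Z^N$ on $V$, let $T=n^{0.01}/\sigma$, and let $\delta>0$ be a small constant. For $a,b$ on the sphere put $\rho=a\cdot b/n$.

\begin{definition}
A pair $(a,b)$ with $|a|_\infty,|b|_\infty\le\log n$ is
\begin{enumerate}
\item \emph{aligned} if $|\rho|>1-\delta$;
\item \emph{resonant} if it is not aligned and $\dist((sa+tb)/\sqrt N,\Lambda)\le\log n$ for some frequency $(s,t)$ with $n^{0.4}\le|(s,t)|\le T$;
\item \emph{regular} otherwise;
\item \emph{typical} if it is regular, $|\rho|\le n^{-2/5}$, and $|\sum_ia_i^\alpha b_i^{3-\alpha}|\le n^{0.9}$ for $0\le\alpha\le3$.
\end{enumerate}
We denote by $\sG$ the set of points belonging to some typical pair.
\end{definition}

Our weight is
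\[
L(a)=1_\sG(a)\prod_j(1+F_j(a)),\qquad F_j(a)=W_j(u_j\cdot a)/M_j(a)-1 .
\]
If $L(a)>0$, there is a unique $x(a)\in\sX$ with $|Ua-\zeta\xi(x(a))|_\infty\le\sigma$. Let $L^*(a)=L(a)$ if $x(a)$ is balanced and $L^*(a)=0$ otherwise, and put $\nu=L^*\omega$.

\begin{lemma}\label{le:cell}
On $\Omega$, $\nu\{a:x(a)=x\}\le\exp(n(1/2-h+\beta)+o(n))$ for every $x$. If $\delta$ is small, every ball of radius $\sqrt{2\delta n}$ has $\nu$-mass at most $e^{-cn}$.
\end{lemma}
\begin{proof}
Obtain $U'$ from $U$ by raising the singular values below $\sigma/n$ to $\sigma/n$. On $\Omega$, $|\det U'|=e^{-n/2+o(n)}$. Dilate the cell $\{x(a)=x\}$ by all factors in $[1,1+\sigma/n]$. The resulting set lies in $\{|U'a-\zeta\xi(x)|_\infty\le(1+o(1))\sigma\}$, and its volume is $\omega(\text{cell})(2\pi e)^{n/2}e^{o(n)}$. Hence $\omega(\text{cell})\le(2\sigma)^n(2\pi)^{-n/2}e^{o(n)}$. For balanced $x$ we have $L\le(2\sigma)^{-n}(2\pi e)^{n/2}e^{(\beta-h)n+o(n)}$ on the cell. This proves the first claim.

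Only $O(n/\log^2n)$ singular values exceed $3$. Cut a ball into $e^{o(n)}$ pieces having diameter at most $1$ in the corresponding directions. On each piece the points $x(a)$ are within Hamming distance $C\delta n$ of each other. For small $\delta$ the ball thus meets at most $e^{\beta n}$ cells.\qed
\end{proof}

\subsection{Local limits}

Let $C_r$ be the monic orthogonal polynomials for $\phi_n$. For an integer $D$ put
\[
W_j^\circ=1+\sum_{r=3}^Dc_{jr}C_r,\qquad c_{jr}=\sum_{x=0,1}P_j(x)C_r(\xi_j(x))\Big/\int C_r^2\phi_n .
\]
The coefficients are bounded. As $\xi_j$ has mean $0$ and variance $1$ under $P_j$, the moments of $W_j^\circ\phi_n$ and $W_j\phi_n$ up to order $D$ differ by $O(n^{-A})$. With $m_j(a)=\EE W_j^\circ(u_j\cdot a)-1$, define the polynomial
\[
F_j^\circ(a)=\big(W_j^\circ(u_j\cdot a)-1-m_j(a)\big)\sum_{l=0}^{2A}(-m_j(a))^l .
\]
For fixed $a$, both $F_j(a)$ and $F_j^\circ(a)$ have mean zero. Put $\psi_j(a,b)=\EE F_j(a)F_j(b)$.

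\begin{lemma}\label{le:local}
If $D$ is large in terms of $A$, the following estimates hold uniformly.
\begin{enumerate}
\item On $\sG$, $\EE W_j^x(u_j\cdot a)=P_j(x)+O(n^{-2/5})$. For regular pairs, with $t=\xi_j(x)$ and $t'=\xi_j(x')$,
\[
\EE W_j^x(u_j\cdot a)W_j^{x'}(u_j\cdot b)=P_j(x)P_j(x')\frac{\varphi_\rho(t,t')}{\phi(t)\phi(t')}+O(n^{-2/5}).
\]
\item There is $\delta_1>0$ such that $\psi_j\le\rho^2/8+n^{-1}\log^Cn$ for regular pairs in $\sG^2$ with $|\rho|\le\delta_1$.
\item For typical pairs $\psi_j=O(n^{-6/5})$, and $\psi_j$ changes by $O(n^{1-A})$ if one or both factors $F_j$ are replaced by $F_j^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z=sa+tb$, $\chi_j(s,t)=\EE e^{iu_j\cdot z}$ and $w=p_j(1-p_j)$. Let $f$ be the characteristic function of $\xi_j$ under $P_j$. Fourier inversion of the constraint on the column sum gives
\begin{equation}\label{eq:slice}
\chi_j(s,t)=\int\prod_{l=1}^Nf\Big(\frac{\vartheta+z_l}{\sqrt N}\Big)d\vartheta\Big/\int f\Big(\frac\vartheta{\sqrt N}\Big)^Nd\vartheta ,
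\end{equation}
with both integrals over $|\vartheta|\le\pi\sqrt{Nw}$. The denominator tends to $\sqrt{2\pi}$. It follows that
\begin{equation}\label{eq:decay}
|\chi_j(s,t)|\le C\sqrt N\exp\big(-c\dist(z/\sqrt{Nw},\Lambda)^2\big).
\end{equation}
A vector of $V$ with all coordinates in $[-1/2,1/2]$ has $0$ as its nearest point in $\Lambda$. So, for a regular pair, $\chi_j$ is negligible on $\log n\le|(s,t)|\le cT$. The Fourier transforms of the $W_j^x$ are $O((1+\sigma|s|)^{-k})$ for every $k$. Thus only $|(s,t)|\le\log n$ matters when we compute the required means by Fourier inversion. The same holds for polynomials, after a smooth cutoff at scale $\log n$. The cutoff causes a negligible error, and the transforms are then $O(\log^Cn)$.

For these frequencies we may restrict \eqref{eq:slice} to $|\vartheta|\le\log n$. If $\kappa_r$ are the cumulants of $\xi_j$, the logarithm of the product is
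\begin{equation}\label{eq:cum}
-\frac{\vartheta^2}2-\frac n{2N}(s^2+2\rho st+t^2)+\sum_{r\ge3}\frac{i^r\kappa_r}{r!\,N^{r/2}}\sum_l(\vartheta+z_l)^r .
\end{equation}
Expand to first order, using $\sum z_l=0$ and the symmetry in $\vartheta$. Up to an error $O(n^{-1}\log^Cn)$, we may then compute as if $(u_j\cdot a,u_j\cdot b)$ had the density
\begin{equation}\label{eq:edge}
\varphi_\rho-\sum_{\alpha=0}^3e_\alpha\,\partial_1^\alpha\partial_2^{3-\alpha}\varphi_\rho,\qquad
e_\alpha=\frac{\kappa_3}{6N^{3/2}}\binom3\alpha\sum_la_l^\alpha b_l^{3-\alpha}=O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
This proves (1).

Put $d_r=\int W_j\phi^{(r)}$. Then $d_0-1$, $d_1$ and $d_2$ are $O(1/n)$. The $r$-th derivative at $\rho=0$ of $\iint(W_j\otimes W_j)\,\partial_1^\alpha\partial_2^{\alpha'}\varphi_\rho$ is $d_{\alpha+r}d_{\alpha'+r}$. Taylor's formula in \eqref{eq:edge} gives
\[
\EE W_j(u_j\cdot a)W_j(u_j\cdot b)=1-(e_0+e_3)d_3+O\big(|\rho|^3+\rho^2n^{-2/5}+n^{-1}\log^Cn\big).
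\]
Likewise $M_j(a)M_j(b)=1-(e_0+e_3)d_3+O(n^{-1}\log^Cn)$. This proves (2).

For a typical pair, remove $-(\vartheta^2+s^2+t^2)/2$ from \eqref{eq:cum}. In what remains, a monomial of degree $r$ in $(s,t)$ has coefficient $O(n^{-\max(r,2)/5})$. Expanding the exponential far enough and integrating in $\vartheta$, we obtain, with error $O(n^{-A}\log^Cn)$, the effective density
\[
\sum\gamma_{\alpha\alpha'}\,\phi^{(\alpha)}\otimes\phi^{(\alpha')},\qquad \gamma_{\alpha\alpha'}=O(n^{-(\alpha+\alpha')/5}),
\]
where the range of the sum depends only on $A$. The bounds on $d_0-1,d_1,d_2$ now give $M_j-1=O(n^{-3/5})$ and $\psi_j=O(n^{-6/5})$.

Finally, on $|t|\le C\log n$ the ratio $\phi/\phi_n$ is within $O(n^{-A})$ of a polynomial with bounded coefficients and degree depending only on $A$. So the effective density can be taken to be $\phi_n\otimes\phi_n$ times such a polynomial. For large $D$, replacing $W_j$ by $W_j^\circ$ therefore changes each mean by $O(n^{1-A})$. In particular $\sum_l(-m_j)^l=1/M_j+O(n^{1-A})$, and (3) follows.\qed
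\end{proof}

\subsection{Second moment}

For an integer $m$ put $L^\circ=\sum_{|J|\le m}\prod_{j\in J}F_j^\circ$, where $J\subset\{1,\dots,n\}$.

\begin{proposition}\label{pr:second}
Given $d$, let $m$ and then $A$ be large. Whp, for all polynomials $P$ of degree at most $d$,
\[
\Big|\int P\,d\nu-\int PL^\circ d\omega\Big|\le n^{-1}\|P\|_{L^2(\omega)} .
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the reproducing kernel of these polynomials in $L^2(\omega)$. By rotation invariance $|\Pi|\le(n+1)^d$. The square of the best constant in the inequality is
\begin{equation}\label{eq:square}
\iint\Pi(a,b)\,(L^*-L^\circ)(a)\,(L^*-L^\circ)(b)\,d\omega(a)\,d\omega(b).
\end{equation}
We show that its expectation is $O(n^{-3})$. Note that $\EE L(a)\le1$, $|L^\circ|\le n^C$ and $L\le n^{Cn}$. By \eqref{eq:omega}, the event $\Omega^c$ contributes negligibly to every part of the integral.

\emph{Typical pairs.} Reweight the law of the data by $L(a)$ or by $L(a)L(b)$. The total mass is at most $2$, and the coordinates of $x(a)$ are independent with means $p+O(n^{-2/5})$, by Lemma \ref{le:local}. So replacing $L^*$ by $L$ causes a negligible error. Products indexed by different sets $J$ are orthogonal, hence
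\[
\EE(L-L^\circ)(a)(L-L^\circ)(b)=\sum_{|J|>m}\prod_{j\in J}\psi_j+O(n^{m+1-A})=O(n^{-m/5}+n^{m+1-A}).
\]
This is $O(n^{-d-3})$ for suitable $m$ and $A$.

It remains to show that the other pairs have negligible measure under $\omega\otimes\omega$ and under $\EE[\nu\otimes\nu]$. For $\omega\otimes\omega$ this is concentration on the sphere, except for the resonant pairs treated below.

\emph{Aligned pairs.} Here $b$ is within $\sqrt{2\delta n}$ of $\pm a$. By Lemma \ref{le:cell} the expected mass on $\Omega$ is at most $2e^{-cn}$.

\emph{Resonant pairs.} Split them into $O(\log n)$ classes, on each of which the least norm of a resonant frequency lies in an interval $[H,2H)$. By symmetry assume $|t|\ge|s|$ at that frequency. Round $(s,t)$ to integers. Approximate $a$ within $\sqrt n/H$ by one of $(3H)^n$ points. The relevant point of $\Lambda$ has norm $O(H)$, so it lifts to a point of $2\pi\mathbb Z^N$ of norm $O(H+\sqrt n)$. There are at most $(CHn^{-0.4})^N$ such points. These choices determine $b$ within $C\sqrt n\log n/H$.

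Thus the class is covered by $(CH^2n^{-0.4})^n$ products of two balls of radius $C\sqrt n\log n/H$. In particular its $\omega\otimes\omega$-measure is negligible.

Choose a pair $(a,b)$ of the class in each product that meets it. On $\Omega$ the product has $\nu\otimes\nu$-mass at most $1$, by Lemma \ref{le:cell}. If that mass is positive, then for some $x,x'\in\sX$
\[
|Ua-\zeta\xi(x)|^2+|Ub-\zeta\xi(x')|^2\le n\epsilon^2,\qquad\epsilon=n^{0.02}/H .
\]
Bound the indicator of this event by a Gaussian kernel and use Fourier inversion. Its probability is at most
\[
C^n\prod_j\epsilon^2\iint|\chi_j(s,t)|\,e^{-\epsilon^2(s^2+t^2)/2}ds\,dt\le(C\epsilon^2\log^2n)^n,
\]
because \eqref{eq:decay} is negligible for $\log n\le|(s,t)|\le cH$. The expected mass of the class on $\Omega$ is therefore at most $(Cn^{-0.36}\log^2n)^n$.

\emph{Regular, atypical pairs with $|\rho|\le\delta_1$.} In $\sG^2$ such a pair violates the bound on $\rho$ or on a mixed cubic sum. Each of these quantities is linear in one of the two points. So these pairs have $\omega\otimes\omega$-measure at most $\exp(-cn^{1/5})$. Lemma \ref{le:local} gives $\EE L(a)L(b)\le\exp(n\rho^2/8+\log^Cn)$. Since $e^{n\rho^2/4}$ has bounded integral, the Cauchy--Schwarz inequality concludes.

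\emph{Regular pairs with $\delta_1\le|\rho|\le1-\delta$.} Sum the formula in Lemma \ref{le:local}(1) over balanced $x,x'$. Let $r$ be their empirical correlation and $s=\sqrt{1-r^2}$. By Lemma \ref{le:ineq}, each joint empirical law is realized by at most $\exp(nh(1+s)+o(n))$ pairs. Hence
\[
\EE L^*(a)L^*(b)\le(1-\rho^2)^{-n/2}\exp\Big(n\max_{|r|\le1}\Big[\frac{\rho r-\rho^2}{1-\rho^2}-h(1-s)\Big]+o(n)\Big).
\]
The density of $\rho$ cancels the first factor up to a polynomial. The fraction is at most $(1-s)/2$, because $(1-s)+(1+s)\rho^2\ge2\rho r$. Since $h>1/2$, the bracket is negative for $r\ne0$. It is negative for $r=0$ as well, since $\rho\ne0$. By compactness the contribution is exponentially small.\qed
\end{proof}

\subsection{Diagrams}

Write $\langle P\rangle=\int PL^\circ d\omega$, and let $\EE_\gamma$ be expectation for a standard Gaussian $a\in V$. Let $\sQ$ be the space of functions
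\[
Q(a)=a^TKa+z\cdot a,\qquad K=K^T,\quad\tr K=0,\quad u_j^TKu_j=0\ \text{ for all }j,
\]
with norm $\|Q\|^2=\EE_\gamma Q^2=2\tr K^2+|z|^2$. The skewness of the data shifts the mean of $Q$ by an amount of order one. The next result identifies the shift, uniformly over the random space $\sQ$.

\begin{proposition}\label{pr:diag}
There are $c>0$ and $Q_*=a^TK_*a\in\sQ$, depending only on the sample, such that $\|Q_*\|$ is bounded in probability, $\|K_*\|\le n^{-c}$ whp, and the following holds with $\mu(Q)=\EE_\gamma QQ_*$. Fix $S,k,A$, $m\ge2k$ and $\varepsilon>0$. Whp, for all $0\le l\le k$ and all $Q_1,\dots,Q_l\in\sQ$ of norm at most $S$:
\begin{enumerate}
\item $|\langle Q_1\cdots Q_l\rangle|\le n^\varepsilon$;
\item if $l\le2$, or if $Q_2=\dots=Q_l=Q_*$, then
\[
\langle Q_1\cdots Q_l\rangle=\EE_\gamma\prod_i\big(Q_i+\mu(Q_i)\big)+O(n^{-c}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
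Below $\varepsilon$ denotes an arbitrarily small constant, which may change.

\emph{Expansion.} On the sphere, $C_r(u\cdot a)$ equals a harmonic form of degree $r$, obtained by inserting powers of $|a|^2/n$. Thus $F_j^\circ$ is a bounded combination of the centered forms
\begin{equation}\label{eq:site}
\big(C_r(u_j\cdot a)-\EE C_r(u_j\cdot a)\big)\prod_i\EE C_{r_i}(u_j\cdot a),\qquad r,r_i\ge3 .
\end{equation}
The linear and quadratic parts of each $Q_i$ are harmonic too. For a form of bounded degree, the $\omega$-mean is the Gaussian mean times a factor $1+O(1/n)$ depending only on the degree.

Give each form of degree $r$ a set of $r$ \emph{legs}. Wick's formula writes $\langle Q_1\cdots Q_l\rangle$ as a combination of boundedly many \emph{diagrams}. A diagram consists of one homogeneous part of each $Q_i$, of $t\le m$ \emph{sites} of type \eqref{eq:site}, and of a pairing of all legs. No pair lies within one harmonic factor, since its tensor is traceless. The value of the diagram is the corresponding contraction, summed over distinct indices $j$ for the sites and divided by $t!$.

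Attach to each $u_j$ a bounded number of independent copies, and let $\EE'$ average over the copies. We call $u_j$ and its copies the \emph{bundle} of $j$. Since $I/n=\EE'u_j'u_j'^T$, the tensor of \eqref{eq:site} is a bounded combination of $\EE'$-means of tensor products of bundle vectors. Different harmonic factors use different vectors. So a pair joining two site legs gives an inner product of independent vectors, which is $O(n^{-1/2})$ in every $L^q$.

All quantities are polynomially bounded, so sets of copies of negligible probability can be ignored. In particular, we may assume that all copies of $U$ have bounded norm.

\emph{Power counting.} A site leg is \emph{external} if it is paired with a leg of some $Q_i$. Let $t_r$ be the number of sites with exactly $r$ external legs, and let $e$ be the number of pairs joining two site legs. Every site has at least three legs, so
\begin{equation}\label{eq:legs}
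2e\ge3t_0+2t_1+t_2 .
\end{equation}
Expand into bundle vectors only those sites that have external legs, and let $\mathbf j$ list their indices. Each resulting term has the form $\EE'\sum_{\mathbf j}G(\mathbf j)\Gamma(\mathbf j)$. Here $G$ collects the contractions involving the $Q_i$. The array $\Gamma$ collects the coefficients and the $e$ other pairs, summed over the remaining $t_0$ indices; it is zero if $\mathbf j$ has repetitions. It does not depend on the $Q_i$.

The summands of $\Gamma(\mathbf j)$ are centered in each of these $t_0$ sites. Burkholder's inequality, applied $t_0$ times, gives $\|\Gamma(\mathbf j)\|_q\le C_qn^{(t_0-e)/2}$ for every $q$. Outside a negligible event, then,
\begin{equation}\label{eq:gamma}
\max_{\mathbf j}|\Gamma(\mathbf j)|\le n^{\varepsilon+(t_0-e)/2}.
\end{equation}

The factors of $G$ are \emph{chains}. Closed chains are traces of at least two matrices $K$, or scalars $z^TK\cdots K'z'$, and are $O(1)$. Open chains have the form $v^TK\cdots K'v'$ or $v^TK\cdots K'z$, with $v,v'$ bundle vectors; products ending in $z$ may be empty.

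Give an external leg carrying the bundle vector $v_j$ the weight $w(j)=|Kv_j|$ or $|z\cdot v_j|$, according to the form it is paired with. There is one exception. If both legs of a matrix $K$ go to the same site, we speak of a \emph{loop}, and give both legs the weight $|v_j^TKv_j'|^{1/2}$. There are three kinds of loop.
\begin{itemize}
\item If $v_j=v_j'=u_j$, the loop vanishes, by the definition of $\sQ$.
\item If $v_j=v_j'$ is a copy, then $|v_j^TKv_j|\le n^{\varepsilon-1}$. This is Hanson--Wright with $\tr K=0$; conditioning one column on its sum costs only a factor $C\sqrt n$.
\item Otherwise we may assume that $v_j'$ is a copy independent of $v_j$, and $|v_j^TKv_j'|\le n^{\varepsilon-1/2}|Kv_j|$.
\end{itemize}
These bounds use only the randomness of the copies, so $K$ may depend on the sample. In every case $\sum_jw(j)^2\le n^\varepsilon$. Moreover $\max_jw(j)\le n^{-c}$ for loops and for legs paired with a matrix of norm at most $n^{-c}$.

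An open chain between two different sites is an array of $\ell^2$ norm $O(1)$, whose $j$-th row has norm $O(w(j))$. Any other open chain is bounded by a constant times the product of the weights at its ends. We use the generalized Cauchy--Schwarz inequality: a sum of products of arrays, in which each index occurs in at least two arrays, is at most the product of their $\ell^2$ norms. Inserting an array of ones at each of the $t_1$ sites gives
\begin{equation}\label{eq:G}
\sum_{\mathbf j}|G(\mathbf j)|\le n^{\varepsilon+t_1/2}.
\end{equation}
If a site has three or more external legs, we may sum over its index last. This improves \eqref{eq:G} by the factor $\max_jw(j)$ of any one of those legs.

By \eqref{eq:gamma} and \eqref{eq:G}, a diagram is at most $n^{\varepsilon+(t_0+t_1-e)/2}$. With \eqref{eq:legs} this proves (1). It also shows that the diagram is $O(n^{\varepsilon-1/2})$ unless $t_0=t_2=0$ and every site with one external leg has exactly three legs. In the situations of (2), a site with three or more external legs has a loop or is paired with $K_*$. Such diagrams are $O(n^{-c})$, given the bound on $\|K_*\|$ proved below. So in (2) only those diagrams remain in which every site has three legs, one of them external.

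\emph{Cubic sites.} We have $C_3(t)=t^3-3nt/(n+2)$. With the external leg written first, the tensor of such a site is therefore a combination of $\EE'$-means of
\[
v\otimes\Big(vv^T-\frac n{n+2}v'v'^T\Big),\qquad v'\otimes v'v^T,\qquad v'\otimes vv'^T,
\]
where $v,v'$ are distinct bundle vectors. The $t$ sites form cycles of length at least two. Up to bounded deterministic coefficients, $\Gamma$ is the product over the cycles of the traces of the products of these matrices.

Split the sites into two classes so that some cycle meets both, and view $\Gamma$ as a matrix accordingly. We claim that
\begin{equation}\label{eq:flat}
\EE\|\Gamma\|^4\le\EE\tr(\Gamma\Gamma^T)^2=O(n^{-1/3}).
\end{equation}
Each term of the trace is $O(n^{-2t})$ in mean, so terms with a repeated index sum to $O(1/n)$. Each other term is $n^{-2t}$ times a polynomial in variables $\sqrt n\,v\cdot v'$, for distinct pairs of independent vectors.

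The joint moments of these variables are those of independent standard normals, up to $O(n^{-1/3})$. To see this, reveal the vectors one at a time. The earlier ones are orthonormal up to $n^{-2/5}$, outside a negligible event. For $z\in V$ with bounded entries, the moments of $v\cdot z$ are Gaussian up to $O(n^{-1/2})$, by the moment computation for sampling without replacement \cite{WW}.

Now take adjacent sites of a cycle that lie in different classes. The inner products between their two bundles occur in only one of the four factors $\Gamma$. If the cycle has length at least three, they occur linearly. If it has length two, they occur as products of distinct variables, or as squares whose coefficients sum to $O(1/n)$. In both cases the Gaussian mean is $O(1/n)$, which proves \eqref{eq:flat}.

Apply \eqref{eq:flat} with the end sites of one open chain as the first class. Then $G$ is a product of two arrays of bounded $\ell^2$ norm, one for each class. So whp the diagram is $O(n^{-c})$, uniformly in the $Q_i$, unless the ends of every open chain form a cycle of length two.

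In that case we may allow different cycles to share indices. This changes $\Gamma$ by $O(n^{\varepsilon-1/2})$ in $\ell^2$, and the value then factors over the chains. A chain with two or more matrices is an array of bounded nuclear norm, so its factor is $O(n^{-c})$ by \eqref{eq:flat} with $t=2$. For a single matrix $K$, the sum of all these two-site diagrams is $\tr KE$, for a symmetric matrix $E$ depending only on the sample. The factor $1/t!$ cancels the labelings of the sites, and the closed chains sum to a Gaussian mean. We obtain (2) with $\mu(Q)=\tr KE$.

\emph{The function $Q_*$.} The matrix $E$ is a bounded combination of matrices $\EE'U_1^T\Gamma U_2$, where $t=2$ and $U_1,U_2$ are $U$ or copies of it. Hence $\tr E^2$ is bounded in probability, and $\|E\|\le n^{-c}$ whp. Let $2K_*$ be the orthogonal projection of $E$ on the matrices allowed in $\sQ$, so that $\tr KE=\EE_\gamma QQ_*$. Then
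\[
E-2K_*=\frac{\tr E}nI+\sum_j\lambda_j\Big(u_ju_j^T-\frac In\Big).
\]
The matrices in the sum have Gram matrix $I+\Delta$, with entries $(u_i\cdot u_j)^2-1/n$. The proof of \eqref{eq:flat} gives $\|\Delta\|\le n^{-c}$ whp. So $|\lambda|$ is bounded in probability, and $|\lambda|_\infty\le2\|E\|+\|\Delta\|\,|\lambda|$. Therefore $\|K_*\|\le n^{-c}$ whp, for a smaller $c$.\qed
\end{proof}

\subsection{Negative values}

\begin{theorem}\label{th:neg}
Let $h>1/2$, $N=n+1$ and $\beta>0$. Whp every nonzero quadratic function with sample mean zero is negative on at least $\exp(n(h-1/2-2\beta))$ points of $\sX$.
\end{theorem}
\begin{proof}
We may assume $\beta$ small. As $\|Q_*\|$ is bounded in probability, it suffices to work on the event $s:=\|Q_*\|\le S$, for a fixed $S\ge1$.

We first cancel the shift $\mu$ by a positive polynomial weight. Let $Z\sim\mathcal N(s^2,s^2)$, so that $\EE e^{-2Z}=1$. Let $\Theta_0$ be a Taylor polynomial of $e^{-2z}$ of even degree; it is positive on the real line. If its degree is large in terms of $S$, then $\lambda_0=-\EE[\Theta_0(Z)+\Theta_0'(Z)]$ lies in $[1/2,2]$. The polynomial $\Theta_1=\Theta_0+\lambda_0$ thus satisfies
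\[
\Theta_1\ge1/2,\qquad\EE[\Theta_1(Z)+\Theta_1'(Z)]=0 .
\]
Put $\Theta=\Theta_1(Q_*)$, and apply Propositions \ref{pr:second} and \ref{pr:diag} with $k=2\deg\Theta_1+4$ and $d=2k$. The products involved have bounded $L^2(\omega)$ norm.

Let $Q\in\sQ$ have norm one. The Gaussian cumulants of $(Q,Q_*,\dots,Q_*)$ and $(Q_*,\dots,Q_*)$ of order at least three are multiples of traces, and are $O(\|K_*\|)$. Hence
\[
\int Q\Theta\,d\nu=\mu(Q)\,\EE[\Theta_1(Z)+\Theta_1'(Z)]+O(n^{-c})=O(n^{-c}).
\]
The same propositions show that $\nu$ has mass $1+o(1)$, and that
\[
\int Q^2\Theta\,d\nu\ge\frac13,\qquad\int\big((1+Q^4)\Theta+Q^2\Theta^2\big)d\nu=O(n^\varepsilon).
\]
H\"older's inequality gives $\int|Q|\Theta\,d\nu\ge cn^{-\varepsilon/2}$. For small $\varepsilon$, the set $\{Q<-1/n\}$ carries at least a third of this integral. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:mass}
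\nu\{Q<-1/n\}\ge1/n .
\end{equation}

Now let $g\ne0$ be quadratic with sample mean zero. Use the coordinates $a(x)=U^{-1}\xi(x)$. If $e_i$ are the coordinate vectors of $\mathbb R^N$, then $a(X_i)=\sqrt N(e_i-\mathbf1/N)$. So $a$ has sample mean zero and sample covariance $I$. On $\sX$ we have $(u_j\cdot a)^2-\kappa_j\,u_j\cdot a-1=0$, where $\kappa_j$ is the skewness of $P_j$. Project the quadratic part of $g$ orthogonally to $I$ and to the $u_ju_j^T$, and use these identities. We get
\[
g(x)=Q(a(x))+\lambda\,(|a(x)|^2-n),\qquad Q\in\sQ,\quad(Q,\lambda)\ne0 .
\]
There is no constant term, because all terms have sample mean zero.

If $L^*(a)>0$ and $x=x(a)$, then $|a-\zeta a(x)|\le\sigma n^{B+1/2}=n^{-A-3/2}$. For $\zeta=1\pm n^{-A}$ this implies
\[
|a(x)|^2-n=\mp(2+o(1))\,n^{1-A},\qquad Q(a(x))=Q(a)+O(n^{1-A}\|Q\|).
\]
Choose the sign so that $\lambda(|a(x)|^2-n)\le0$. If $Q=0$, then $g(x(a))<0$ whenever $L^*(a)>0$. Otherwise $g(x(a))<0$ whenever, in addition, $Q(a)<-\|Q\|/n$. By \eqref{eq:mass}, the set where $g(x(a))<0$ has $\nu$-mass at least $1/n$. Lemma \ref{le:cell} turns this into the stated number of points.\qed
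\end{proof}

In particular, no nonzero nonnegative quadratic function vanishes on the sample, and this remains true when observations are added. This proves Theorem \ref{th:main}(1). Together with \eqref{eq:dual}, Theorem \ref{th:neg} also gives the lower bound in Theorem \ref{th:main}(3) for $h>1/2$. For $h\le1/2$ that bound is trivial. The proof of Theorem \ref{th:main} is complete.

\begin{remark}
We have not decided whether the MLE exists at $h=1/2$. For $h<1/2$ we expect that it fails to exist up to $N=(1+c)n$, but we have proved this only up to $n+cn/\log n$. The logarithm is lost in Lemma \ref{le:near}, where all single-site changes of all observations must increase $g_\tau$.
\end{remark}

\section{Examples}

\subsection{Associative memory}

The equation $h(p)=1/2$ has the roots $p_*=0.1997\ldots$ and $1-p_*$. Take $n+1$ random patterns on $n$ sites. If each site is active with probability $0.19$, then whp some Hamiltonian with pair interactions and external fields has exactly these patterns as its ground states. If the probability is $0.21$, then whp only the constant Hamiltonians have all of them among their ground states. Gardner's capacity computation for biased patterns \cite{Ga} asks for stability under single-site changes. The threshold $p_*$ concerns global minima.

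\subsection{Test of independence}

Let $N=n+1$. The maximal log-likelihood of the independence model is $-Nn(h+o(1))$. By Theorem \ref{th:main}(3), the likelihood ratio statistic $G^2$ for independence against the extended Ising model satisfies
\[
G^2/n^2\to\min(2h,1)\quad\text{in probability}.
\]
The chi-square approximation would give the limit $1/2$. For all $p$ in $[p_*,1-p_*]$ the statistic is therefore asymptotically twice its number of degrees of freedom. Outside that interval its limit depends on $p$.

\end{document}
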